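# Oracle-Efficient Exploration and Last-Iterate Convergence with General Parameterization in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a Constrained Markov Decision Process (CMDP) from ordinary episodes with a general function class, such as a neural network. We assume that the class represents the action-value differences of every policy, and that the environment has bounded coverability. We propose the Calibrated Backward Natural Policy Gradient (CB-NPG) algorithm. Its last iterate is a single Markov policy with optimality gap and constraint violation at most $\epsilon$. It uses polynomially many episodes, arithmetic operations, and calls to a supervised learning oracle on pairs of observations. It needs no Fisher non-degeneracy, Bellman completeness, eluder dimension bound, density-ratio class, or simulator. To our knowledge, no oracle-efficient algorithm was known under these assumptions, even without constraints. For sparse linear classes the oracle runs in polynomial time, and the number of episodes is polylogarithmic in the number of features.

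## 1 Introduction

In a CMDP, an agent maximizes its expected reward in an unknown environment while keeping other expected quantities above given levels. A warehouse robot, for instance, should deliver as much as possible within an energy budget. In such applications the state space is too large to tabulate, and only one policy is eventually deployed. One therefore wants a last-iterate guarantee that holds for general parameterizations.

Mondal and Aggarwal (2026) proved such a guarantee for a natural policy gradient (NPG) method. Like much of the literature, they combine a transferred compatibility condition with Fisher non-degeneracy. Together, these conditions say that the current policy already collects enough information to improve, so exploration is assumed away. Naskar et al. (2026) recently showed how restrictive this is. If both conditions hold at every parameter of an unconstrained problem, then every policy in the class is already optimal up to the approximation error.

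The natural replacement is *coverability* (Xie et al., 2023), which asks only that a good exploratory distribution exist. The learner has to find it. Known algorithms under coverability either solve a global optimistic search over value functions, or rely on additional structure such as a model class, a density-ratio class, low-rank dynamics, or a simulator. This leads to our question.

> **If the function class is expressive and the environment is coverable, does learning a single near-optimal and near-feasible policy reduce efficiently to supervised learning?**

### 1.1 Contribution and Challenges

| Work | Representation | Exploration condition | Access | Computation |
|---|---|---|---|---|
| Mondal and Aggarwal (2026) | general, compatible | Fisher non-degeneracy | resets | gradient steps |
| Tian et al. (2024) | known linear features, all policies | none | resets | NPG steps |
| Mhammedi (2024) | known linear features, all policies | none | episodes | classification oracle |
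| Xie et al. (2023) | general, Bellman complete | coverability | episodes | global optimism |
| Mhammedi et al. (2023) | unknown linear features | low-rank transitions | episodes | oracle-efficient |
| Mhammedi et al. (2024) | general, all policies | pushforward coverability | resets | oracle-efficient |
| **This work** | general, all policies | coverability | episodes | supervised oracle on pairs |

*Table 1: The closest guarantees. The first two rows and the last allow constraints.*

Theorem 1 shows that the answer is yes. The cost of CB-NPG is polynomial in the horizon, the numbers of actions and constraints, the coverability coefficient, the dimension and scale of the class, and $1/\epsilon$. It does not depend on the number of states.

The main difficulty is that the learner cannot optimize an exploration reward of its own choosing. Realizability concerns only the true reward and costs. An artificial reward inherits it when it is dominated by the true action-value differences, and those are unknown. Coverability also supplies no pointwise confidence widths from which to build a bonus.

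Our starting point is the *backward kernel*, which measures how much an earlier action changes the probability of a later goal state. If actions matter at the goal, its backward kernel gives a valid exploration reward. The kernel cannot be estimated accurately, because its dependence on the goal is arbitrary. The key observation (Lemma 8) is that accuracy is unnecessary. A model that passes a small family of correlation tests, some of which involve the model itself, already gives a nearly valid and useful reward for a noticeable fraction of goals.

Two further obstacles arise. The kernel can be singular where actions do not matter, so we freeze the model wherever it grows too large. A policy can also exploit the small invalid part of its reward. We show that coverability prevents this in at least one round.

### 1.2 Related Works

**Unconstrained MDP:** For known linear features, Weisz et al. (2023) showed that all-policy realizability permits sample-efficient learning. Mhammedi (2024) obtained oracle efficiency, and Ke et al. (2026) obtained polynomial time for deterministic transitions. Amortila et al. (2024a,b) study coverability with density-ratio or model classes. Golowich et al. (2024a) learn sparse linear MDPs in polynomial time. Learning from pairs of observations goes back at least to Misra et al. (2020). In block MDPs, regression on single observations is not enough (Golowich et al., 2024b), and regression on pairs is necessary for reward-free exploration (Rohatgi and Foster, 2025).

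**Constrained MDP:** Ding et al. (2023), Montenegro et al. (2024), and Mondal and Aggarwal (2026) obtain last-iterate guarantees through regularization. Lu et al. (2026) use an augmented Lagrangian, and our quadratic penalty is a simple version of that approach.

**Techniques:** Lemma 2, and the idea of ignoring states where actions hardly matter, are due to Weisz et al. (2023). Lemma 5 is a form of the potential argument of Xie et al. (2023). Truncated comparators appear in Mhammedi et al. (2023) and Golowich et al. (2024a). Our audit-and-update loops follow multicalibration (Hébert-Johnson et al., 2018), applied to the least-squares density-ratio objective of Kanamori et al. (2009). Lemma 7 uses the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001). The NPG regret argument follows Agarwal et al. (2021).

## 2 Notations

| Notation | Meaning |
|---|---|
| $Q^\pi_g,\ J^\pi_g,\ D^\pi_g$ | action value, total value, and action gap for utility $g$ |
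| $d^\pi(s),\ \bar d(s)$ | probability of visiting $s$, and its supremum over policies |
| $a_0,\ \pi^0$ | default action, and the policy that always plays it |
| $\mu_h,\ \nu_h$ | cover distributions on states and on state-action pairs |
| $\kappa,\ \psi$ | backward kernel, and its normalized learned model |
| $\mathsf d,\ B,\ \epsilon_{\rm bias}$ | dimension, scale, and approximation error of the class |
| $C$ | coverability coefficient |

For a measure $\mu$ we write $\mu(u)=\sum_s\mu(s)u(s)$. We also write $y_\pm=\max\{\pm y,0\}$.

## 3 Formulation

We consider an episodic CMDP with horizon $H\ge2$. The countable state space $\mathcal S$ is partitioned into layers $\mathcal S_1,\dots,\mathcal S_H$. The action set $\mathcal A$ has $A$ elements, and $\mathcal X_h=\mathcal S_h\times\mathcal A$. An episode starts from a distribution $\rho$ on $\mathcal S_1$ and advances one layer per step. The reward $g_0$ and the costs $g_1,\dots,g_m$ map state-action pairs to $[-1,1]$ and are observed along the episode. The learner can start a new episode, but it cannot return to a visited state.

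A *policy* is a map $\pi:\mathcal S\to\Delta(\mathcal A)$. A *behavior* is any randomized, history-dependent rule for acting. We write $J^\pi_g$ for the expected total utility and $Q^\pi_g$ for the action-value function. We assume that the problem
$$\max_\pi J^\pi_{g_0}\quad\text{subject to}\quad J^\pi_{g_i}\ge0,\quad i=1,\dots,m$$
is feasible, and we fix a solution $\pi^*$. The case $m=0$ is an ordinary MDP.

Fix any action $a_0$ and define the *action gap*
$$D^\pi_g(s,a)=Q^\pi_g(s,a)-Q^\pi_g(s,a_0).$$
The performance difference lemma (Kakade and Langford, 2002) reads
$$J^{\pi'}_g-J^\pi_g=\sum_s d^{\pi'}(s)\,\big(\pi'(s)-\pi(s)\big)\cdot D^\pi_g(s,\cdot).\tag{1}$$
A function $u$ on one layer $\mathcal S_t$ is treated as a utility that vanishes elsewhere. Then $J^\pi_u=d^\pi(u)$, and $D^\pi_u$ vanishes on layers $t,\dots,H$.

The learner is given a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[-1,1]$. A *product* is a function
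$$\tau(x,x')=\pm f_1(x)f_2(x')f_3(x'),\qquad f_1,f_2,f_3\in\mathcal F\cup\{1\}.$$

**Oracle.** Given labeled pairs $(x_i,x_i',y_i)_{i\le n}$ and a tolerance $\gamma>0$, the oracle returns a product that maximizes $\frac1n\sum_i y_i\tau(x_i,x_i')$ to within $\gamma$.

One least-squares fit implements the oracle, since any minimizer of $\sum_i(y_i-2\gamma\tau(x_i,x'_i))^2$ is a valid answer. The algorithm uses $\mathcal F$ only through this oracle and by evaluating the functions it returns.

## 4 Algorithm Design

The algorithm takes one integer $M$, whose size is specified in Theorem 1, and sets
$$N=M^{120},\qquad T=N^3,\qquad K=N^{50},\qquad \Lambda=N^{108},\qquad \eta=\Lambda^{-6}.$$
These generous powers are chosen to keep the bookkeeping simple.

**Covers.** For $x=(s,a)\in\mathcal X_t$ and a later state $s'$, let $P^0(s'|x)$ be the probability of reaching $s'$ by playing $a$ at $s$ and $a_0$ afterwards. The *cover* of behaviors $b_1,\dots,b_k$ is defined by $\mu_1=\rho$, $\nu_h=\mu_h\times\mathrm{Unif}(\mathcal A)$, and
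$$\mu_h(s')=\frac1{2k}\sum_{i\le k}d^{b_i}(s')+\frac1{2(h-1)}\sum_{t<h}\sum_{x\in\mathcal X_t}\nu_t(x)P^0(s'|x),\qquad h\ge2.\tag{2}$$
One can reach a state with law $\mu_h$ within a single episode and then continue that episode. We write $\mu(s)$ for $\mu_h(s)$ when $s\in\mathcal S_h$. By (2), for $t<h$ and $s'\in\mathcal S_h$,
$$\sum_{s\in\mathcal S_t}\mu_t(s)\sum_aP^0(s'|s,a)\le2AH\mu_h(s'),\qquad\text{and hence}\qquad d^{\pi^0}\le2AH\mu.\tag{3}$$

For $x=(s,a)$ and $x'=(s',a')$ in the supports of $\nu_t$ and $\nu_h$, the *backward kernel* is
$$\kappa(x,x')=\frac{P^0(s'|s,a)-P^0(s'|s,a_0)}{\mu_h(s')}.$$
For every bounded $u$ on $\mathcal S_h$, it satisfies
$$D^{\pi^0}_u(x)=\mathbf E_{x'\sim\nu_h}[\kappa(x,x')u(s')],\qquad \nu_t(|\kappa(\cdot,x')|)\le4AH,\qquad \mathbf E_{\nu_t\times\nu_h}|\kappa|\le2.\tag{4}$$

**Audits.** Suppose we can sample $(x,x',y)$ with $|y|\le3\Lambda$. To *audit* the functional $\tau\mapsto\mathbf E[y\tau(x,x')]$, we draw $\Lambda^{15}$ fresh samples and call the oracle with tolerance $\eta/8$. The audit returns the oracle's product if its empirical correlation is at least $\eta/2$. Otherwise the audit *passes*.

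---
**Algorithm 1: Critic$(\pi,g,\nu)$**

Here $\nu$ is a distribution on one layer $\mathcal X_l$, the returns of $g$ lie in $[-1,1]$, and $|D^\pi_g|\le1$.

1. Set $\hat f=0$.
2. For $v\in\{1,\hat f\}$, audit $\tau\mapsto\mathbf E_{x\sim\nu}[(D^\pi_g-\hat f)(x)\,v(x)\,\tau(x,x)]$.
3. If an audit returns $\tau$, replace $\hat f(x)$ by $\hat f(x)+\frac\eta4v(x)\tau(x,x)$, clipped to $[-1,1]$, and go to step 2. Otherwise output $\hat f$.

---

To sample for step 2, draw $x=(s,a)\sim\nu$ and a fair sign $\sigma$. Play $a$ if $\sigma=1$ and $a_0$ otherwise, and then follow $\pi$. The return from $s$, multiplied by $2\sigma$, is an unbiased estimate of $D^\pi_g(x)$.

---
**Algorithm 2: Calibrated backward model for layers $t<h$**

1. Set $Z=0$ on $\mathcal X_t\times\mathcal X_h$.
2. Put $\omega=\mathbf 1\{|Z|\le\Lambda\}$ and $\hat\kappa=\omega Z$. Draw $n=\Lambda^{17}$ fresh *anchors* $x_1,\dots,x_n\sim\nu_t$, and put
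$$\varrho(x')=1+\Big(\frac1n\sum_i\hat\kappa(x_i,x')^2\Big)^{1/2},\qquad\psi(x,x')=\frac{\hat\kappa(x,x')}{\varrho(x')}.$$
3. Let $\mathcal V$ consist of $1$, $\hat\kappa/\Lambda$, $\psi/\Lambda$, and the $n$ functions $(x,x')\mapsto\psi(x_i,x')/\Lambda$. For each $v\in\mathcal V$, audit
$$\tau\mapsto\mathbf E_{\nu_t\times\nu_h}[(\omega\kappa-\hat\kappa)v\tau].$$
4. If an audit returns $\tau$, replace $Z$ by $Z+\frac\eta4\omega v\tau$ and go to step 2. Otherwise output $\psi$.

---

To sample for step 3, draw $x=(s,a)\sim\nu_t$ and run one of three equally likely experiments.

- Play $a$, then play $a_0$ until layer $h$, and append a uniform action to obtain $x'$. Set $y=3\omega v$.
- Do the same, but play $a_0$ at $s$. Set $y=-3\omega v$.
- Draw $x'\sim\nu_h$ in an independent episode. Set $y=-3\hat\kappa v$.

Both phases of the main algorithm use the softmax NPG recursion
$$\pi_1=\text{uniform},\qquad\pi_{j+1}(a|s)\propto\pi_j(a|s)\exp\big(\hat f_j(s,a)/\sqrt T\big),\tag{5}$$
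where the critic $\hat f_j$ is fitted separately on each layer.

---
**Algorithm 3: CB-NPG**

Set $b_1=\pi^0$. For each round $k=1,\dots,K-1$ (the *outer loop*), form the cover of $b_1,\dots,b_k$ and run the following *inner loop*.

1. For each $t<h$, obtain $\psi$ from Algorithm 2 and draw $N^3$ *goals* $x'\sim\nu_h$. Each goal defines a reward on $\mathcal S_t$:
$$u(s)=\frac1A\sum_a\min\big\{1,\ |\psi((s,a),x')|/N\big\}.\tag{6}$$
2. For each such $u$, run (5) with $\hat f_j=\text{Critic}(\pi_j,u,\nu_l)$ on layer $l$. Call the pairs $(u,\pi_j)$, $j\le T$, *candidates*. Estimate each $J^{\pi_j}_u$ from $\Lambda^3$ episodes.
3. Define $b_{k+1}$ as follows. With probability $1/2$, it runs the policy of the candidate with the largest estimate. Otherwise it picks a candidate $(u,\pi)$ and a layer $l$ uniformly, draws and plays $x\sim\nu_l$, and continues with $\pi$.

*Final phase.* Form the cover of $b_1,\dots,b_K$ and run (5) once more. At iteration $j$, estimate each $J^{\pi_j}_{g_i}$ by an average $\hat J_i$ over $\Lambda^3$ episodes. On layer $l$, use
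$$\hat f_j=\text{Critic}\Big(\pi_j,\ \hat\ell_j,\ \tfrac12(\mu_l+d^{\pi_j}|_{\mathcal S_l})\times\mathrm{Unif}(\mathcal A)\Big),\qquad \hat\ell_j=M^{-8}\Big(g_0+M^4\sum_{i\ge1}(\hat J_i)_-\,g_i\Big).$$
Output the last iterate $\pi_T$.

---

## 5 Last-Iterate Convergence Analysis

The analysis rests on three assumptions.

**Assumption 1 (all-policy realizability).** There is a scale $B\ge2H$ such that, for every policy $\pi$, every $i\in\{0,\dots,m\}$, and every layer $h$, some $f\in\mathcal F$ satisfies $|D^\pi_{g_i}/B-f|\le\epsilon_{\rm bias}$ on $\mathcal X_h$.

A class that represents the action-value functions of all policies yields such an $\mathcal F$ by taking differences. We assume nothing about Bellman backups of other members of the class.

**Assumption 2 (dimension).** There is an integer $\mathsf d\ge1$ such that, for each $\zeta\in(0,1]$, the class $\mathcal F$ has a sup-norm $\zeta$-net of size at most $(2/\zeta)^{\mathsf d}$.

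For a Lipschitz parameterization over a bounded set, $\mathsf d$ is the number of parameters times a logarithmic factor.

**Assumption 3 (coverability).** With $\bar d(s)=\sup_\pi d^\pi(s)$, we have $\sum_{s\in\mathcal S_h}\bar d(s)\le C$ for every $h$.

Every behavior satisfies $d^b\le\bar d$, because a Markov policy maximizes the probability of reaching a given state. Transitions of rank $r$ give $C\le r$, so block MDPs and low-rank MDPs are included. The assumption also allows deterministic transitions on arbitrarily large state spaces, where both rank and pushforward coverability are unbounded.

From here on, Assumptions 1–3 hold, $M_0\ge10^3$ is a sufficiently large universal constant, and
$$M\ge\max\{M_0,\ \mathsf d,\ C,\ A,\ B,\ m+1,\ 1/\epsilon\},\qquad\epsilon_{\rm bias}\le\eta^2.\tag{7}$$

**Lemma 1.**

(a) Each audit is *correct* with probability at least $1-e^{-N}$. This means that a returned product has correlation at least $\eta/4$, and that after a pass every product has correlation at most $\eta$.

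(b) With correct audits, Algorithm 1 makes at most $16/\eta^2$ updates. Algorithm 2 makes at most $128\Lambda/\eta^2$ updates and maintains $\mathbf E_{\nu_t\times\nu_h}[1-\omega]\le8/\Lambda$.

(c) With the loops cut off at these bounds, Algorithm 3 uses $M^{O(1)}$ episodes, oracle calls, function evaluations, and arithmetic operations.

Let $\mathcal D_h$ be the convex hull of the functions $\pm D^\pi_{g_i}/B$ restricted to $\mathcal X_h$, over all $\pi$ and $i$. The learner does not know this set. The next lemma describes the artificial rewards that inherit realizability.

**Lemma 2.** Let $f=\sum_jc_jD^{\pi_j}_{g_{i_j}}/B$ on $\mathcal X_h$, and let $|u(s)|\le\max_a|f(s,a)|$ on $\mathcal S_h$. For every policy $\pi$ there are policies $\pi_j^\pm$ such that, on all layers $t<h$,
$$D^\pi_u=\sum_jc_j\big(D^{\pi_j^+}_{g_{i_j}}-D^{\pi_j^-}_{g_{i_j}}\big)/B.$$
In particular, $f\in L\mathcal D_h$ implies $D^\pi_u\in2L\mathcal D_t$.

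**Lemma 3.** With correct audits, the output of Algorithm 1 satisfies
$$\|\hat f-D^\pi_g\|_{L_2(\nu)}\le\|D^\pi_g-D^\circ\|_{L_2(\nu)}+1/\Lambda\qquad\text{for every }D^\circ\in\Lambda^2\mathcal D_l.$$

### 5.1 Analysis of the Outer Loop

We compare with a policy that follows $\pi^*$ only where the action matters. Let
$$\mathcal I=\Big\{s:\ \max_{i,a}|D^{\pi^*}_{g_i}(s,a)|/B>M^{-7}\Big\},$$
and let $\bar\pi$ equal $\pi^*$ on $\mathcal I$ and $\pi^0$ elsewhere. By (1),
$$|J^{\bar\pi}_{g_i}-J^{\pi^*}_{g_i}|\le HBM^{-7}\le M^{-5}.\tag{8}$$

Fix a round and its cover. The set of under-covered important states is
$$\mathcal U=\{s\in\mathcal I:\ \bar d(s)>M^{116}\mu(s)\}.$$
Let $\tilde d(s)$ be the probability that $\bar\pi$ visits $s$ without having visited $\mathcal U$ at an earlier step. Write $\tilde d_t$ for its restriction to $\mathcal S_t$, and put $\tilde\nu_t=\tilde d_t\times\mathrm{Unif}(\mathcal A)$. Then $\tilde d(\mathcal U)$ is the probability that $\bar\pi$ ever visits $\mathcal U$. We call the round *deficient* if $\tilde d(\mathcal U)>M^{-12}$.

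**Lemma 4.** We have $\tilde d\le N\mu$. Moreover, for every policy $\pi$ and every $u:\mathcal S_h\to[0,1]$,
$$\tilde d(u)-J^\pi_u\le\sum_{s\notin\mathcal U}\tilde d(s)\,\big(\bar\pi(s)-\pi(s)\big)\cdot D^\pi_u(s,\cdot).\tag{9}$$

The stopped comparator is therefore covered in every round. The next lemma finds a round in which the newly added behavior is covered too.

**Lemma 5.** For every realization of the algorithm, there is a round $k$ whose cover satisfies, for all $t$ and all $u:\mathcal S_t\to[0,1]$,
$$d^{b_{k+1}}(u)\le4M\big(\|u\|_{L_2(\mu_t)}+N^{-12}\big).\tag{10}$$

Although $\mathcal U$ is defined by an unknown density ratio, a deficient round has a witness that the oracle can express.

**Lemma 6.** In a deficient round, there are layers $t<h$ and a function $q=f^2\le1$ on $\mathcal X_h$, with $f=(D^{\pi^+}_{g_i}-D^{\pi^-}_{g_i})/B$ for some $i$ and $\pi^\pm$, such that
$$\nu_h(q)\le M^{-112},\qquad\tilde\nu_t(|z|)\ge M^{-50},\qquad\text{where }z(x)=\mathbf E_{x'\sim\nu_h}[q(x')\kappa(x,x')].$$

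We fix one such witness $(t,h,q)$ as a function of the cover.

### 5.2 Analysis of the Inner Loop

For a function of $(x,x')$, norms and inner products are taken in $x\sim\nu_t$ with $x'$ fixed, and $\|\cdot\|$ is the $L_2$ norm. The expectation $\mathbf E'$ is over $x'\sim\nu_h$.

Randomized policies generate a convex set of action gaps, and a convex set near a low-dimensional class is nearly flat. As a result, the kernel has low rank on the support of the witness.

**Lemma 7.** For the witness of Lemma 6, there exist $r<8\mathsf d$, functions $z_1,\dots,z_r\in4\mathcal D_t$ with $|z_j|\le2$, and functions $\beta_j$ on $\mathcal X_h$ with the following property. If $\kappa_0(x,x')=\sum_jz_j(x)\beta_j(x')$ and $w=\sum_j|\beta_j|$, then
$$\mathbf E'\big[q\,\|\kappa-\kappa_0\|_1\big]\le200\mathsf d\eta,\qquad\mathbf E'[qw]\le16\mathsf d,\qquad\|\kappa_0\|_1\le8AH.$$

The learner knows neither the $z_j$ nor the support of $q$. The next lemma shows that calibration transfers this structure to $\psi$ nonetheless.

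**Lemma 8.** With probability at least $1-M^{O(1)}e^{-N}$, the output $\psi$ of Algorithm 2 has two properties.

(a) The goals $x'$ with $\|\psi(\cdot,x')\|>1$ have $\nu_h$-mass at most $e^{-N}$.

(b) Suppose the round is deficient and $(t,h)$ is its witness pair. Then a set of goals of $\nu_h$-mass at least $N^{-2}$ is *useful*, meaning that
$$\|\psi(\cdot,x')\|\le1,\qquad\tilde\nu_t(|\psi(\cdot,x')|)\ge M^2,\qquad\|\psi(\cdot,x')-\psi^\circ\|\le N^{-12}\ \text{ for some }\psi^\circ\in M^2\Lambda\,\mathcal D_t.$$

The idea is as follows. Let $\mathsf P$ project onto the well-conditioned part of the span of the $z_j$. The function $q\,(I-\mathsf P)\psi$ is nearly a linear combination of audited tests. Its correlation with the true kernel is nearly zero, by Lemma 7. Its correlation with the model is $\mathbf E'[q\varrho\|(I-\mathsf P)\psi\|^2]$. Calibration forces this sum of squares to be small.

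A useful goal gives a reward that is small under the cover, large under the comparator, and nearly realizable. Optimizing it produces a policy that violates (10). This yields the exploration guarantee.

**Corollary 1.** With probability at least $1-M^{O(1)}e^{-N}$, some round is not deficient.

### 5.3 Optimality Gap and Constraint Violation

**Theorem 1.** There are universal constants $M_0$ and $c$ such that the following holds. Let a feasible CMDP satisfy Assumptions 1–3, and let $\epsilon\in(0,1)$. Let
$$M\ge\max\{M_0,\ \mathsf d,\ C,\ A,\ B,\ m+1,\ 1/\epsilon\}$$
be an integer with $\epsilon_{\rm bias}\le M^{-c}$. Then Algorithm 3 uses at most $M^c$ episodes, oracle calls, function evaluations, and arithmetic operations. With probability at least $1-e^{-M}$, its last iterate satisfies
$$J^{\pi^*}_{g_0}-J^{\pi_T}_{g_0}\le\epsilon\qquad\text{and}\qquad J^{\pi_T}_{g_i}\ge-\epsilon\quad(i=1,\dots,m).$$

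For some classes the oracle can be removed.

**Corollary 2.** Suppose also that $\mathcal F$ lies in the absolutely convex hull of $p$ known functions with values in $[-1,1]$. Replace $\mathsf d$ by $\mathsf d+\lceil\log_2p\rceil+1$. Then the guarantee of Theorem 1 is attained without an oracle, using $M^c$ episodes and $p^3M^{O(1)}$ operations.

In particular, let $\phi$ be a feature map into $[-1,1]^p$. Suppose that on each layer every $Q^\pi_{g_i}$ equals $\phi^\top\theta$ for some $\theta$ with $\|\theta\|_0\le\mathsf d_0$ and $\|\theta\|_1\le W$. Under Assumption 3, a polynomial-time algorithm succeeds with probability $1-\delta$ from
$$\mathrm{poly}\big(\mathsf d_0,\ \log p,\ W,\ C,\ A,\ H,\ m,\ 1/\epsilon,\ \log(1/\delta)\big)$$
episodes.

We close the section with three comments.

First, the sparse case needs only sparse action values and coverability. Golowich et al. (2024a) assume that the transitions themselves are sparse and linear.

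Second, the exploration rounds never use the reward or the costs, and Slater's condition is not needed. The output is a softmax policy whose logits are built from polynomially many members of $\mathcal F$. It need not belong to a policy class prescribed in advance.

Third, Theorem 1 establishes tractability and does not give a practical rate. The constant $c$ from our proof is very large. The dependence on $\epsilon$ and $\epsilon_{\rm bias}$ is therefore far worse than in Mondal and Aggarwal (2026), where exploration is assumed. Assumption 1 also concerns all policies in the sup norm, whereas their compatibility condition is an average error for parameterized policies.

## 6 Conclusions

Under coverability and all-policy realizability, learning a single near-optimal and near-feasible policy from episodes reduces in polynomial time to supervised learning on pairs. The reduction uses a backward model that has to be calibrated but need not be accurate. It remains open to obtain a small exponent, to assume realizability for fewer policies, to produce stationary policies in discounted problems, and to satisfy the constraints during learning.

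## Appendix A: Proof of Lemma 1

**(a)** Take a net of $\mathcal F$ at scale $\eta/(300\Lambda)$, clipped to $[-1,1]$. It induces a net of the products whose log-size is $O(\mathsf d\log\Lambda)$. By Hoeffding's inequality, the empirical correlation of each net element deviates by more than $\eta/16$ with probability at most $2e^{-\Lambda/4608}$. Passing from the net to all products adds at most $\eta/16$.

So, with probability at least $1-e^{-N}$, all empirical correlations are accurate to $\eta/8$. A returned product then has correlation at least $3\eta/8$, and a pass bounds all correlations by $3\eta/4$.

**(b)** In Algorithm 1, the quantity $\|D^\pi_g-\hat f\|^2_{L_2(\nu)}$ starts at no more than $1$. An update lowers it by at least $2(\eta/4)^2-(\eta/4)^2=\eta^2/16$, and clipping cannot raise it.

In Algorithm 2, let $\mathcal L(Z)=\mathbf E_{\nu_t\times\nu_h}[Z^2/2-\kappa Z]$. Since $|v\tau|\le1$, an update changes $\mathcal L$ by at most
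$$-\frac\eta4\,\mathbf E[(\omega\kappa-\hat\kappa)v\tau]+\frac{\eta^2}{32}\le-\frac{\eta^2}{32}.$$
An entry with $|Z|>\Lambda$ never changes again, so $|Z|\le2\Lambda$. By (4),
$$0\ge\mathcal L(Z)\ge\tfrac12\mathbf E[Z^2]-4\Lambda.$$
This bounds the number of updates. It also gives $\mathbf E[Z^2]\le8\Lambda$, and hence $\mathbf E[1-\omega]\le8/\Lambda$.

**(c)** All loop lengths and sample sizes are fixed powers of $M$. A critic is evaluated by replaying its updates, and a policy by summing at most $T$ critics.

To evaluate $\psi(x,x')$, fix $x'$ and replay the updates simultaneously at $x$ and at the anchors of all iterations. This fills a table of polynomial size.

To run a behavior, first resolve its random choices. Each recursive reference lowers the round index or the layer, and only one branch is followed. The result is a schedule of stored policies for a single episode. ∎

## Appendix B: Proof of Lemma 2

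Let $a(s)$ maximize $|f(s,\cdot)|$, and write $u(s)=\sigma(s)f(s,a(s))$ with $|\sigma|\le1$. Define $\pi^\pm_j$ as follows. It follows $\pi$ before layer $h$. At layer $h$, it plays $a(s)$ with probability $\sigma(s)_\pm$ and plays $a_0$ otherwise. It follows $\pi_j$ afterwards.

The two policies collect the same expected utility before layer $h$. So, for $x$ in an earlier layer,
$$Q^{\pi_j^+}_{g_{i_j}}(x)-Q^{\pi_j^-}_{g_{i_j}}(x)=\mathbf E^\pi\big[\sigma(s_h)\,D^{\pi_j}_{g_{i_j}}(s_h,a(s_h))\ \big|\ x\big].$$
Multiply by $c_j/B$ and sum over $j$. The right side becomes $Q^\pi_u(x)$. Subtracting the same identity at the default action proves the claim. ∎

## Appendix C: Proof of Lemma 3

Let $e=D^\pi_g-\hat f$, so that $|e|\le2$, and take inner products in $L_2(\nu)$. The final audits give $|\langle e,\hat f\rangle|\le\eta$, and $|\langle e,f\rangle|\le\eta$ for all $f\in\mathcal F$. By Assumption 1,
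$$|\langle e,D^\circ\rangle|\le\Lambda^2(\eta+2\epsilon_{\rm bias})\le2\Lambda^2\eta.$$
Therefore
$$\|e\|^2=\langle e,D^\pi_g-D^\circ\rangle+\langle e,D^\circ\rangle-\langle e,\hat f\rangle\le\|e\|\,\|D^\pi_g-D^\circ\|+3\Lambda^2\eta.$$
It follows that $\|e\|\le\|D^\pi_g-D^\circ\|+\sqrt{3\Lambda^2\eta}$, and the last term is at most $1/\Lambda$. ∎

## Appendix D: Proof of Lemma 4

Consider the trajectories counted in $\tilde d(s')$, where $s'\in\mathcal S_h$. Those that avoid $\mathcal I$ before layer $h$ use only default actions, so they contribute at most $d^{\pi^0}(s')$.

Each remaining trajectory has a last earlier state $s\in\mathcal I$, after which it uses default actions. This state lies outside $\mathcal U$, so it is reached with probability at most $\bar d(s)\le M^{116}\mu(s)$. By (3),
$$\tilde d(s')\le d^{\pi^0}(s')+M^{116}\sum_{t<h}\sum_{s\in\mathcal S_t}\mu_t(s)\sum_aP^0(s'|s,a)\le2AH^2M^{116}\mu_h(s')\le N\mu_h(s').$$

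For (9), let $b$ follow $\bar\pi$ until it first visits $\mathcal U$, and follow $\pi$ from that state onwards. Since $u\ge0$, we have $\tilde d(u)\le J^b_u$. By telescoping, $J^b_u-J^\pi_u$ is the expected sum of the advantages of $\pi$ along a trajectory of $b$. After the switch, these advantages have conditional mean zero. The earlier terms sum to the right side of (9). ∎

## Appendix E: Proof of Lemma 5

Discard the states with $\bar d(s)=0$, and put
$$n_k=\bar d+\sum_{i\le k}d^{b_i},\qquad\chi_k=k\sum_s\frac{d^{b_{k+1}}(s)^2}{n_k(s)}.$$
We have $d^{b_{k+1}}\le\bar d\le n_k$, and $y\le2\log(1+y)$ for $y\in[0,1]$. Hence
$$\sum_{k<K}\frac{\chi_k}k\le2\sum_s\bar d(s)\log\frac{n_K(s)}{n_1(s)}\le2CH\log(K+1).$$
Since $\sum_{k=\sqrt K}^{K-1}1/k\ge\frac12\log K$, some $k\ge\sqrt K=N^{25}$ has $\chi_k\le5CH$.

For this round, (2) gives $n_k/k\le2\mu+\bar d/k$. By the Cauchy–Schwarz inequality,
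$$d^{b_{k+1}}(u)^2\le\chi_k\,n_k(u^2)/k\le5M^2\big(2\mu_t(u^2)+CN^{-25}\big).$$
Taking square roots gives (10). ∎

## Appendix F: Proof of Lemma 6

Let $u:\mathcal S_l\to[0,1]$. Apply (9) with $\pi=\pi^0$, and use (3) and (4). This gives
$$\tilde d(u)\le2AH\mu_l(u)+\sum_{h<l}\tilde d_h\big(\max_a|D^{\pi^0}_u|\big),\qquad\nu_h\big(|D^{\pi^0}_u|\big)\le4AH\mu_l(u)\quad(h<l).\tag{11}$$

Consider the functions
$$u(s)=\mathbf 1\{s\in\mathcal U\cap\mathcal S_l\}\max_a|D^{\pi^*}_{g_i}(s,a)|/B.$$
There are at most $M^2$ of them, and their sum exceeds $M^{-7}$ on $\mathcal U$. In a deficient round, one of them therefore has $\tilde d(u)\ge M^{-21}$. By the definition of $\mathcal U$, it also has $\mu_l(u)\le CM^{-116}$.

Let $f=D^{\pi^0}_u$. Then $|f|\le1$, and Lemma 2 shows that $f$ has the stated form on the layers before $l$. By (11), some $h<l$ satisfies
$$\tilde d_h(\max_a|f|)\ge M^{-23},\qquad\nu_h(f^2)\le\nu_h(|f|)\le M^{-112}.$$

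Put $q=f^2$ on $\mathcal X_h$, and let $\bar q(s)=\frac1A\sum_aq(s,a)$. Since $\tilde d_h$ has mass at most one, $\tilde d(\bar q)\ge M^{-47}$. Now apply (11) to $\bar q$. Some $t<h$ has $\tilde d_t(\max_a|D^{\pi^0}_{\bar q}|)\ge M^{-49}$.

By (4), $D^{\pi^0}_{\bar q}=z$ on the support of $\nu_t$, which contains the support of $\tilde\nu_t$. Thus $\tilde\nu_t(|z|)\ge M^{-50}$. ∎

## Appendix G: Proof of Lemma 7

For $\sigma:\mathcal X_h\to[-1,1]$, let $u_\sigma(s)=\frac1A\sum_a\sigma(s,a)q(s,a)$, and let $z_\sigma=D^{\pi^0}_{u_\sigma}$ on $\mathcal X_t$. On the support of $\nu_t$, we have $z_\sigma=\mathbf E'[\sigma q\kappa]$. The set $\mathcal Z$ of all $z_\sigma$ is convex and symmetric, and its members are bounded by $2$.

We have $|u_\sigma|\le\max_a|f|$. By Lemma 2, each $z_\sigma$ is a signed sum of four functions of the form $D^\pi_{g_i}/B$. Hence $\mathcal Z\subseteq4\mathcal D_t$. With $\zeta=\eta^2$, Assumptions 1 and 2 give $\mathcal Z$ a sup-norm $8\zeta$-net of size at most $(2/\zeta)^{4\mathsf d}$.

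**Step 1: a volume bound.** Let $V_0=1$. Let $V_r$ be the supremum of $|\det[z_j(\xi_i)]_{i,j\le r}|$ over $z_j\in\mathcal Z$ and points $\xi_i$ in the support of $\nu_t$.

The image of $\mathcal Z$ under evaluation at $\xi_1,\dots,\xi_r$ contains a cross-polytope of volume $2^r|\det[z_j(\xi_i)]|/r!$. It is also covered by $(2/\zeta)^{4\mathsf d}$ cubes of side $16\zeta$. Hence
$$V_r\le r!\,(8\zeta)^r(2/\zeta)^{4\mathsf d},\qquad\text{so}\qquad V_{8\mathsf d}\le(100\mathsf d\eta)^{8\mathsf d}.$$
Let $r$ be the smallest index with $V_{r+1}\le100\mathsf d\eta V_r$. Then $r<8\mathsf d$ and $V_r>0$.

**Step 2: interpolation.** Choose $z_j$ and $\xi_i$ so that the matrix $Y=[z_j(\xi_i)]$ has $|\det Y|\ge V_r/2$. For $z_\sigma\in\mathcal Z$, let $c(\sigma)=Y^{-1}(z_\sigma(\xi_i))_i$. Cramer's rule and the Schur complement formula give, on the support of $\nu_t$,
$$|c_j(\sigma)|\le2,\qquad\Big|z_\sigma(x)-\sum_jc_j(\sigma)z_j(x)\Big|\le\frac{2V_{r+1}}{V_r}\le200\mathsf d\eta.$$

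Define $\beta(x')=Y^{-1}(\kappa(\xi_i,x'))_i$. Then $c_j(\sigma)=\mathbf E'[\sigma q\beta_j]$, and the residual above equals $\mathbf E'[\sigma q(\kappa-\kappa_0)(x,\cdot)]$. Choosing $\sigma$ to be the appropriate sign yields
$$\mathbf E'[q|\beta_j|]\le2,\qquad\mathbf E'\big[q\,|(\kappa-\kappa_0)(x,\cdot)|\big]\le200\mathsf d\eta.$$
Summing over $j$ and averaging over $x$ proves the first two claims.

**Step 3: truncation.** Reset $\beta(x')=0$ wherever $\|\kappa_0\|_1>8AH$. At such a point, (4) gives $\|\kappa\|_1\le4AH\le\|\kappa-\kappa_0\|_1$. The reset therefore preserves the first two claims and establishes the third. ∎

## Appendix H: Proof of Lemma 8

We treat the witness pair of a deficient round. For any other call, only part (a) is claimed, and it follows from Step 2 with the functions $e_l$ omitted.

**Step 1: a well-conditioned subspace.** Diagonalize the Gram matrix of $z_1,\dots,z_r$ in $L_2(\nu_t)$. Each unit eigenvector $o_l$ with eigenvalue $\lambda_l\ge\Lambda^{-2}$ gives a function
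$$e_l=\lambda_l^{-1/2}\sum_jo_{lj}z_j\ \in\ 4\sqrt r\,\Lambda\,\mathcal D_t\ \subseteq\ M\Lambda\,\mathcal D_t.$$
The $e_l$ are orthonormal and bounded by $M\Lambda$. Let $\mathsf P$ be the orthogonal projection onto their span, and let $\mathsf P^\perp=I-\mathsf P$. The discarded eigenvalues are below $\Lambda^{-2}$, so
$$\|\mathsf P^\perp\kappa_0\|\le w/\Lambda.\tag{12}$$

**Step 2: the anchors.** Call $x'$ *accurate* if the anchor averages of $\hat\kappa(\cdot,x')^2$ and of each $\hat\kappa(\cdot,x')e_l$ are within $\eta$ of their means under $\nu_t$. The anchors are drawn after $\hat\kappa$ and the $e_l$ are fixed, and the summands are bounded by $M\Lambda^2$. By Hoeffding's inequality, each $x'$ is inaccurate with probability at most $e^{-2N}$. By Markov's inequality, the inaccurate points have $\nu_h$-mass at most $e^{-N}$, except with probability $e^{-N}$.

Take a union bound over the iterations and the audits, and consider the last iteration. At accurate points,
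$$\|\hat\kappa\|\le\varrho\le\|\hat\kappa\|+2,\qquad\|\psi\|\le1.$$
This proves (a).

**Step 3: what the audits certify.** Write
$$\mathbf E_q[\cdot]=\mathbf E'\big[q\,\mathbf 1\{x'\text{ is accurate}\}\ \cdot\ \big],\qquad \Delta=\omega\kappa_0-\hat\kappa.$$
Note that $\|\Delta\|_1\le2\Lambda$. We claim that
$$|\mathbf E_q\langle\Delta,ve\rangle|\le M^2\eta\qquad\text{for all }v\in\mathcal V\text{ and }e\in\mathcal D_t\cup\{1\}.\tag{13}$$

To see this, expand $q=f^2$. The function $e(x)q(x')$ becomes a sum of four terms, each within $3\epsilon_{\rm bias}$ of a convex combination of products. Since all audits passed,
$$\big|\mathbf E_{\nu_t\times\nu_h}[(\omega\kappa-\hat\kappa)veq]\big|\le4\eta+12\epsilon_{\rm bias}(2+\Lambda)\le5\eta.$$
Replacing $\kappa$ by $\kappa_0$ costs at most $200\mathsf d\eta$. Deleting the inaccurate points costs at most $2\Lambda e^{-N}\le\eta$. This proves (13).

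**Step 4: the size of the model.** Lemma 7 gives $\|\kappa_0\|_\infty\le2w$ and $\|\kappa_0\|_1\le8AH$. Hence $\mathbf E_q\|\kappa_0\|^2\le256M^3$. Applying (13) with $v=\hat\kappa/\Lambda$ and $e=1$ gives
$$\mathbf E_q\|\hat\kappa\|^2\le\mathbf E_q\langle\omega\kappa_0,\hat\kappa\rangle+\tfrac12\le\tfrac12\mathbf E_q\|\kappa_0\|^2+\tfrac12\mathbf E_q\|\hat\kappa\|^2+\tfrac12.$$
Combining this with Step 2 and Lemma 6,
$$\mathbf E_q\varrho^2\le M^4,\qquad\mathbf E_q\varrho\le\sqrt{\nu_h(q)M^4}\le M^{-54}.\tag{14}$$

**Step 5: the frozen entries.** We have $\|\kappa_0\|_4^4\le64AHw^3$. Apply Hölder's inequality first in $x$ and then in $x'$, and use Lemma 1(b):
$$\mathbf E_q\|(1-\omega)\kappa_0\|\le\mathbf E_q\big[\|\kappa_0\|_4\|1-\omega\|_4\big]\le(64AH)^{1/4}(16\mathsf d)^{3/4}(8/\Lambda)^{1/4}\le M^2N^{-27}.\tag{15}$$
Together with (12), this gives
$$\mathbf E_q\|\mathsf P^\perp(\omega\kappa_0)\|\le M^2N^{-27}+16\mathsf d/\Lambda\le N^{-26}/2.\tag{16}$$

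**Step 6: the model lies near the subspace.** At an accurate point, $\langle\psi,e_l\rangle$ is within $\eta$ of $\frac1n\sum_i\psi(x_i,x')e_l(x_i)$. Substitute these averages into $\mathsf P\psi=\sum_l\langle\psi,e_l\rangle e_l$, and apply (13) with $v=\psi(x_i,\cdot)/\Lambda$ and $e=e_l/(M\Lambda)$. The result is
$$|\mathbf E_q\langle\Delta,\mathsf P\psi\rangle|\le r(M\Lambda)^2\Lambda\cdot M^2\eta+r\eta\cdot2\Lambda\cdot M\Lambda\le\Lambda^{-2}.$$
Applying (13) with $v=\psi/\Lambda$ and $e=1$ also gives $|\mathbf E_q\langle\Delta,\psi\rangle|\le\Lambda^{-2}$. Subtract the two, and use $\|\psi\|\le1$ and (16):
$$\mathbf E_q\big[\varrho\|\mathsf P^\perp\psi\|^2\big]=\mathbf E_q\langle\hat\kappa,\mathsf P^\perp\psi\rangle\le\mathbf E_q\langle\mathsf P^\perp(\omega\kappa_0),\psi\rangle+2\Lambda^{-2}\le N^{-26}.\tag{17}$$

**Step 7: the model retains the witness.** By Lemma 7 and Step 2, $\|z-\mathbf E_q\kappa_0\|_1\le1/\Lambda$. Next, decompose
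$$\mathbf E_q\kappa_0-\mathbf E_q\hat\kappa=\mathbf E_q[(1-\omega)\kappa_0]+\mathsf P\,\mathbf E_q\Delta+\mathbf E_q[\mathsf P^\perp(\omega\kappa_0)]-\mathbf E_q[\varrho\,\mathsf P^\perp\psi].$$
The first and third terms are bounded by (15) and (16). The second has norm at most $1/\Lambda$, by (13) with $v=1$. The fourth has norm at most $N^{-13}$, by (14), (17), and the Cauchy–Schwarz inequality. Hence $\|z-\mathbf E_q\hat\kappa\|_1\le2N^{-13}$.

Let $X(x')=\tilde\nu_t(|\psi(\cdot,x')|)$. Since $\tilde\nu_t\le N\nu_t$, Lemma 6 gives
$$\mathbf E_q[\varrho X]\ge\tilde\nu_t(|\mathbf E_q\hat\kappa|)\ge M^{-50}-2N^{-12}.$$
At accurate points we also have $X\le\sqrt{\tilde\nu_t(\psi^2)}\le\sqrt N$.

**Step 8: counting useful goals.** Let $\mathcal G$ be the set of accurate $x'$ with $X\ge M^2$ and $\|\mathsf P^\perp\psi\|\le N^{-12}$. Every such goal is useful, with $\psi^\circ=\mathsf P\psi\in4r\Lambda\,\mathcal D_t\subseteq M^2\Lambda\,\mathcal D_t$.

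By (14), the points with $X<M^2$ contribute at most $M^{-52}$ to $\mathbf E_q[\varrho X]$. By (17), the points with $\|\mathsf P^\perp\psi\|>N^{-12}$ contribute at most $\sqrt N\cdot N^{-2}$. Therefore
$$M^{-51}\le\mathbf E_q[\varrho X\mathbf 1_{\mathcal G}]\le\sqrt{NM^4\nu_h(\mathcal G)}.$$
It follows that $\nu_h(\mathcal G)\ge M^{-106}/N\ge N^{-2}$. ∎

## Appendix I: Proof of Corollary 1

Consider the event on which all of the following hold.

- All audits are correct, and the conclusions of Lemma 8 hold in every call.
- All estimates of candidate values are accurate to $1/\Lambda$.
- Every sampled goal has $\|\psi\|\le1$.
- Every deficient round samples a useful goal.

Given Lemma 8(b), the last item fails in a given round with probability at most $(1-N^{-2})^{N^3}\le e^{-N}$. By Lemmas 1 and 8 and Hoeffding's inequality, the event has probability at least $1-M^{O(1)}e^{-N}$. We work on this event. Let $k$ be the round supplied by Lemma 5, and suppose that it is deficient.

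**Step 1: every candidate has small value.** By Jensen's inequality, each reward (6) has $\|u\|_{L_2(\mu_t)}\le1/N$. The selected candidate has weight at least $1/2$ in $b_{k+1}$, so (10) bounds its value by $9M/N$. It had the largest estimate. Hence every candidate satisfies
$$J^\pi_u\le10M/N.\tag{18}$$

**Step 2: a useful reward is large for the comparator.** Let $u$ be the reward of a useful goal. We use $\min\{1,y\}\ge y-y^2$ for $y\ge0$, together with $\tilde\nu_t(\psi^2)\le N$. This gives
$$\tilde d(u)\ge(M^2-1)/N.$$

**Step 3: its critics are accurate.** Define $u^\circ$ by (6) with $\psi^\circ$ in place of $\psi$. Then $u^\circ\le\max_a|\psi^\circ|$, so Lemma 2 gives $D^\pi_{u^\circ}\in\Lambda^2\mathcal D_l$ for every $\pi$ and $l$. The function $e=|u-u^\circ|$ takes values in $[0,1]$ and has $\|e\|_{L_2(\mu_t)}\le N^{-13}$.

Fix an iterate $\pi_j$ of the run for $u$, and a layer $l<t$. Let $b$ be the behavior that draws and plays $x\sim\nu_l$ and then follows $\pi_j$. Its weight in $b_{k+1}$ is at least $1/(2H^3N^6)\ge N^{-7}$. By Jensen's inequality and (10),
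$$\|D^{\pi_j}_u-D^{\pi_j}_{u^\circ}\|^2_{L_2(\nu_l)}\le(2+2A)\,d^b(e^2)\le4AN^7d^{b_{k+1}}(e)\le20M^2N^{-5}.$$
On layers $l\ge t$, both gap functions vanish. Lemma 3 therefore gives $\|\hat f_j-D^{\pi_j}_u\|_{L_2(\nu_l)}\le N^{-2}$ on every layer. By Lemma 4,
$$\tilde d_l\big(\max_a|\hat f_j-D^{\pi_j}_u|\big)\le\sqrt{NA}\,N^{-2}.$$

**Step 4: the contradiction.** Average (9) over $\pi=\pi_1,\dots,\pi_T$, and apply Lemma 9 at each state:
$$\tilde d(u)-\frac1T\sum_{j\le T}J^{\pi_j}_u\le\frac{HA}{\sqrt T}+2H\sqrt{NA}\,N^{-2}\le\frac2N.$$
By Step 2, some candidate has value at least $(M^2-3)/N$. This contradicts (18), so round $k$ is not deficient. ∎

## Appendix J: Proof of Theorem 1

Take $c$ large enough that $M^{-c}\le\eta^2$ and that $M^c$ dominates the costs in Lemma 1(c). Suppose that the conclusion of Corollary 1 holds, that all audits of the final phase are correct, and that all its estimates $\hat J_i$ are accurate to $1/\Lambda$. This event has probability at least $1-M^{O(1)}e^{-N}\ge1-e^{-M}$.

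Let $\tilde d$ and $\mathcal U$ come from a round $k$ that is not deficient, and let $\mu$ now denote the final cover. Induction on the layer in (2) shows that $\mu$ dominates $k/K$ times the cover of round $k$. By Lemma 4, $\tilde d\le NK\mu$. On each layer, $d^{\bar\pi}-\tilde d$ is a nonnegative measure of mass at most $M^{-12}$.

Define the penalized objective and its normalized gradient utility by
$$\Phi(\pi)=J^\pi_{g_0}-\frac{M^4}2\sum_{i\ge1}(J^\pi_{g_i})_-^2,\qquad\ell_j=M^{-8}\Big(g_0+M^4\sum_{i\ge1}(J^{\pi_j}_{g_i})_-\,g_i\Big).$$
Since $B(1+mHM^4)\le M^8$, both $D^{\pi_j}_{\ell_j}$ and $D^{\pi_j}_{\hat\ell_j}$ belong to $\mathcal D_l$ on each layer $l$. They differ by at most $1/\Lambda$.

Put $e_j(s)=\max_a|\hat f_j(s,a)-D^{\pi_j}_{\ell_j}(s,a)|\le2$. By Lemma 3, on each layer,
$$\sum_{s\in\mathcal S_l}\big(\mu(s)+d^{\pi_j}(s)\big)e_j(s)^2\le8A/\Lambda^2.\tag{19}$$

**Step 1: some iterate is good.** The objective $\Phi$ is a concave function of the vector $(J^\pi_{g_i})_i$. Hence
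$$\Phi(\bar\pi)-\Phi(\pi_j)\le M^8\big(J^{\bar\pi}_{\ell_j}-J^{\pi_j}_{\ell_j}\big).$$
By (19), on each layer $d^{\bar\pi}(e_j)\le\sqrt{8ANK}/\Lambda+2M^{-12}$. Now (1) and Lemma 9 give
$$\Phi(\bar\pi)-\frac1T\sum_{j\le T}\Phi(\pi_j)\le M^8H\Big(\frac A{\sqrt T}+\frac{2\sqrt{8ANK}}\Lambda+4M^{-12}\Big)\le5M^{-3}.\tag{20}$$

**Step 2: later iterates stay good.** Let
$$Y_j=\sum_sd^{\pi_{j+1}}(s)\,\|\pi_{j+1}(s)-\pi_j(s)\|_1^2.$$
By (5) and Pinsker's inequality, at every state,
$$(\pi_{j+1}-\pi_j)\cdot\hat f_j=\sqrt T\,\big[\mathrm{KL}(\pi_{j+1}\|\pi_j)+\mathrm{KL}(\pi_j\|\pi_{j+1})\big]\ge\sqrt T\,\|\pi_{j+1}-\pi_j\|_1^2.$$
Identity (1) remains valid with $Q$ in place of $D$, and it yields $(J^{\pi_{j+1}}_{g_i}-J^{\pi_j}_{g_i})^2\le H^3Y_j$. We also have $d^{\pi_{j+1}}\le e^{2H/\sqrt T}d^{\pi_j}\le2d^{\pi_j}$. So (19) gives $d^{\pi_{j+1}}(e_j)\le4\sqrt A/\Lambda$ on each layer.

The penalty is $M^4$-smooth in each coordinate. Therefore
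$$\Phi(\pi_{j+1})-\Phi(\pi_j)\ge M^8\Big(\sqrt T\,Y_j-\frac{8H\sqrt A}\Lambda\Big)-\frac{M^4}2mH^3Y_j\ge-\frac N\Lambda.$$
Summing over the iterations shows that $\Phi(\pi_T)\ge\Phi(\pi_j)-M^{-3}$ for all $j\le T$.

**Step 3: conclusion.** By (8) and the feasibility of $\pi^*$, we have $\Phi(\bar\pi)\ge J^{\pi^*}_{g_0}-M^{-3}$. Combining this with (20) and Step 2,
$$\Phi(\pi_T)\ge J^{\pi^*}_{g_0}-7M^{-3}\ge J^{\pi^*}_{g_0}-\epsilon.$$
The penalty is nonnegative, so the optimality gap is at most $\epsilon$. The same inequality gives $\frac{M^4}2(J^{\pi_T}_{g_i})_-^2\le2H+1$ for each $i\ge1$. Hence $(J^{\pi_T}_{g_i})_-\le1/M\le\epsilon$. ∎

## Appendix K: Proof of Corollary 2

Add the $p$ known functions to $\mathcal F$. Assumption 2 then holds with the stated dimension. The oracle's objective is linear in each of its three factors, so its maximum is attained when each factor is one of the $p$ functions or the constant $1$. Enumerating these $(p+1)^3$ triples, with both signs, implements the oracle.

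In the sparse case, put $\varphi(s,a)=\frac12(\phi(s,a)-\phi(s,a_0))$ and $B=2\max\{H,W\}$. Let
$$\mathcal F=\{\varphi^\top\theta:\ \|\theta\|_0\le\mathsf d_0,\ \|\theta\|_1\le1\}.$$
Assumption 1 holds with $\epsilon_{\rm bias}=0$. The class lies in the absolutely convex hull of the coordinates of $\varphi$. It has $\zeta$-nets of size $(3p/\zeta)^{\mathsf d_0}$, so Assumption 2 holds with $\mathsf d=\mathsf d_0(2+\lceil\log_2p\rceil)$. Finally, take $M\ge\log(1/\delta)$. ∎

## Appendix L: Auxiliary Lemma

The following is the standard regret bound for exponential weights.

**Lemma 9.** If $|\hat f_j|\le1$ for all $j$, then the iterates (5) satisfy, for every state $s$ and every policy $\pi$,
$$\frac1T\sum_{j\le T}\big(\pi(s)-\pi_j(s)\big)\cdot\hat f_j(s,\cdot)\le\frac A{\sqrt T}.$$

*Proof.* Fix the state. By Hoeffding's lemma,
$$\mathrm{KL}(\pi\|\pi_{j+1})-\mathrm{KL}(\pi\|\pi_j)\le-\frac{(\pi-\pi_j)\cdot\hat f_j}{\sqrt T}+\frac1{2T}.$$
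Sum over $j$, and use $\mathrm{KL}(\pi\|\pi_1)\le\log A$ and $\log A+\frac12\le A$. ∎
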